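\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathbb I}
\DeclareMathOperator{\spn}{span}

\title{When Can the Initial Treatment Correct for Informative Switching?\\ An Exact Criterion for Hidden Markov Disease Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variable methods for informative treatment switching usually assume a hazard difference or an acceleration factor that is common to all hidden states. A disease-modifying therapy may instead alter the course of the confounder that drives switching. We determine when the initial treatment still identifies survival under sustained treatment. The confounder is a time-homogeneous Markov jump process with bounded, treatment-dependent rates. The initial treatment and censoring are ignorable given baseline covariates, which satisfy a completeness condition. We call the model a \emph{ladder} if, for every $j$, the time derivatives of state-specific survival up to order $j$ span the same space under both treatments. In a ladder, survival under every fixed regimen is identified whatever the switching rule, and the observed law determines whether a model is a ladder. Under a full-support condition the converse holds: identification under every rule forces a ladder. Ladders include additive hazards, accelerated failure times, and staged diseases with a different treatment effect at every stage. For finite-dimensional ladders satisfying a sign condition, feedback control yields weights that remain bounded however often a patient switches, and a root-$n$ estimator under standard nuisance conditions. In contrast, for almost every fully supported chain with at least four states, any two-way switching intensity bounded away from zero and infinity destroys identification, even when all disease rates are known.
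\end{abstract}

\section{Introduction}

Patients with chronic diseases change therapy for reasons that health records rarely capture. These reasons usually reflect prognosis, and switching practice differs between clinics and periods. An analysis of sustained treatment is therefore most useful when it is valid under any switching rule. \citet{liu} pursued this aim by using the initial treatment as an instrumental variable (IV). Their DRIVE estimator weights each patient by the exponential of a multiple of the time spent on treatment. Under a constant hazard difference, this weight removes the effect of treatment regardless of how the treatment path was chosen.

The argument depends on the form of the effect. Suppose that a therapy slows the progression of an unrecorded disease state. Its benefit is then delayed, persists after discontinuation, and varies with the state. A clinician who sees the state may switch the patients who stand to gain most, and the exponential weight no longer corrects for this. We ask for which such diseases any correction exists.

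Existing methods based on a baseline IV posit a structural model. Examples are the rank-preserving failure time model \citep{rt}, structural nested mean models \citep{robins}, and the structural cumulative survival model (SCSM) with its extensions \citep{mart,ytt,mich,li}. \citet{beyhum} obtain nonparametric identification for a single treatment start under rank invariance. \citet{angrist} identify complier effects of an irreversible treatment. \citet{wang} use a hidden Markov model for compliance types to identify effects among always-compliers under one-sided noncompliance. Proxy methods allow treatment to affect a hidden confounder, but they need proxies measured throughout follow-up \citep{tenn,ymst}. \citet{wend} connect observability to causal identification through a front-door adjustment, in models where the hidden state can be reconstructed from treatment and outcome histories. In our setting, follow-up consists only of switching times and one event time. To our knowledge, no earlier result characterizes the diseases for which a baseline IV corrects arbitrary switching.

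We give such a characterization for time-homogeneous hidden Markov models with bounded rates, an ignorable initial treatment and sufficiently prognostic covariates (Assumption~\ref{a:main}). There are three contributions.
\begin{enumerate}
\item We find an algebraic condition, the ladder condition, under which all fixed regimens are identified under every switching rule. Among models with full support it is also necessary (Theorem~\ref{t:main}). It allows hidden effect modification and feedback from treatment to the confounder.
\item For finite-dimensional ladders with a sign condition, we construct a counterpart of the DRIVE weight by solving a control problem along each patient's treatment path. It gives a doubly robust score with a unique root and an asymptotically normal estimator (Theorem~\ref{t:clt}).
\item We show how identification fails elsewhere. For almost every fully supported chain with four or more states, repeated switching at an arbitrarily small positive rate prevents identification, even with known disease rates (Theorem~\ref{t:generic}). One-way crossover, in contrast, permits identification for almost every finite chain (Proposition~\ref{p:one}).
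\end{enumerate}

We borrow from control theory. The ladder condition is a relative of the triangular form of systems that are observable for every input \citep{will,gb}. Our weights combine a common Lyapunov function of the kind used by \citet{gk} with the prescribed-time gains of \citet{song}. When an experimenter chooses the input, no triangular form is needed, since a generic input distinguishes all distinguishable states \citep{suss}. Theorem~\ref{t:generic} shows that this fails when the input may respond to the hidden state.

Section~\ref{s:set} gives the model and the criterion. Section~\ref{s:est} constructs the estimator. Section~\ref{s:th} presents its limit theory and the results for other models. All proofs are in the Supplementary Materials below.

\section{Setting and identification}\label{s:set}

\subsection{Notation for observed data}

We observe $n$ independent patients over $[0,\tau]$. Each has baseline covariates $X$, an event time $T$, a censoring time $C$, and a treatment process $A(t)\in\{0,1\}$. The process $A$ is right-continuous, has finitely many jumps, and is held constant after $T$. The initial treatment is $Z=A(0)$. The data are $X$, $T\wedge C\wedge\tau$, $\I(T\le C\wedge\tau)$, and the path of $A$ up to $T\wedge C\wedge\tau$. Write
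\[
Y(t)=\I(T>t),\qquad e(X)=\Pp(Z=1\mid X),\qquad G(t\mid X)=\Pp(C\ge t\mid X).
\]

\subsection{Hidden disease process and potential outcomes}

The unmeasured state $U(t)$ is a right-continuous step process on a standard Borel space. Under treatment $a$, it has a bounded jump kernel $J_a(u,du')$, and the event has a bounded hazard $\lambda_a(u)$. For bounded functions $v$ define
\[
Q_av(u)=\int\{v(u')-v(u)\}J_a(u,du')-\lambda_a(u)v(u).
\]
Let $\one$ be the constant function. Let $\pi_x$ be the law of $U(0)$ given $X=x$, and $\nu$ its marginal law. For a measure $p$ we write $p(v)=\int v\,dp$.

Intervening on treatment leaves the rates unchanged. A regimen $\bar a$ that gives $a_1,\dots,a_k$ for durations $t_1,\dots,t_k$ summing to $t$ therefore has potential survival
\begin{equation}\label{e:S}
S_{\bar a}(t\mid X)=\pi_X\big(e^{t_1Q_{a_1}}\cdots e^{t_kQ_{a_k}}\one\big),\qquad S_{\bar a}(t)=\E\,S_{\bar a}(t\mid X).
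\end{equation}
We write $S_0$ and $S_1$ for the two sustained regimens. A \emph{disease model} consists of the state space, $Q_0$, $Q_1$ and the law of $\{X,Z,U(0)\}$. The \emph{switching rule} is the mechanism that generates $A$ after time zero. Define
\[
\V_j^a=\spn\{\one,Q_a\one,\dots,Q_a^j\one\},\qquad
\V=\spn\{Q_{a_1}\cdots Q_{a_k}\one:\ k\ge0,\ a_i\in\{0,1\}\}.
\]
Here $Q_a^j\one(u)$ is the $j$th derivative at zero of the survival curve of a patient who starts in state $u$ and stays on treatment $a$.

\subsection{Assumptions and identification through the ladder condition}

\begin{assumption}[Causal setting]\label{a:main}
The following hold for some $\varepsilon_0>0$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Markov disease.} There is a filtration $\mathcal F_t$ containing $X$ and the history of $(A,Y,U)$ such that, for every bounded $v$,
\[
Y(t)v\{U(t)\}-v\{U(0)\}-\int_0^tY(s)\,Q_{A(s)}v\{U(s)\}\,ds
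\]
is a martingale starting at zero.
\item \textbf{IV independence.} $Z\perp U(0)\mid X$, and $\varepsilon_0\le e(X)\le1-\varepsilon_0$.
\item \textbf{Non-informative censoring.} $C\perp(A,U,T)\mid X$, and $G(\tau\mid X)\ge\varepsilon_0$.
\item \textbf{Covariate relevance.} If $v\in\V$ and $\pi_X(v)=0$ almost surely, then $v\equiv0$.
\end{enumerate}
\end{assumption}

Part (i) contains the exclusion restriction: past treatment and covariates affect the future only through the current state. Switching may depend on time, on $X$ and on the entire hidden history, and it need not have an intensity. Part (iv) is a completeness condition \citep{np}, imposed only on $\V$. For a finite chain it holds if the functions $x\mapsto\pi_x(\{u\})$ are linearly independent. It lets interactions of $Z$ with $X$ act as instruments, as in \citet{small}. Covariates that modify the rates can be included in $U$ or handled by stratification.

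We call a quantity \emph{identified} if it takes the same value for all disease models and switching rules that satisfy Assumption~\ref{a:main} and produce the given observed law. The competing models may have any state space and need not satisfy the following condition.

\begin{definition}
A disease model is a \emph{ladder} if $\V_j^0=\V_j^1$ for every $j\ge0$.
\end{definition}

The following models are ladders.
\begin{enumerate}[label=(\alph*)]
\item \emph{Additive hazards and accelerated failure times.} Let $Q_0$ be arbitrary and $Q_1=cQ_0-\gamma I$ with $c>0$. The case $c=1$ is a constant hazard difference, and $\gamma=0$ is a change of time scale.
\item \emph{Staged disease.} Let $u\in\{0,1,\dots\}$ count the stages remaining before the final one. Progression goes from $u$ to $u-1$ at a positive rate, and recovery may lead to any higher state. Let $\lambda_a(u)=\alpha_a+\gamma_a\I(u=0)$ with $\gamma_a>0$. Treatment may change each rate separately. Then $\V_j^a$ is spanned by $\one$ and the indicators of $0,\dots,j-1$.
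\item \emph{Lesion burden.} Finitely many sites activate and heal independently at treatment-specific rates. Let $u$ count the active sites, and $\lambda_a(u)=\alpha_a+\gamma_au$ with $\gamma_a>0$. Then $\V_j^a$ consists of the polynomials of degree at most $j$.
\item \emph{Two states.} Any two-state model with non-constant $\lambda_0$ and $\lambda_1$ is a ladder.
\end{enumerate}

The next assumption is used only for non-identification.

\begin{assumption}[Full support]\label{a:full}
For some $c>0$, (i) $\pi_x\ge c\nu$ for all $x$, and (ii) $J_a(u,\cdot)\ge c\nu$ for all $a$ and $u$.
\end{assumption}

For a finite chain, (ii) holds when all transition rates are positive. It can be enforced in any model by adding jumps to $\nu$ at an arbitrarily small rate, which leaves every $\V_j^a$ unchanged.

\begin{theorem}\label{t:main}
Let Assumption~\ref{a:main} hold.
\begin{enumerate}[label=(\alph*)]
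\item If the model is a ladder, then $S_{\bar a}(t\mid X)$ is identified for every regimen under every switching rule. Every model satisfying Assumption~\ref{a:main} with the same observed law is also a ladder.
\item Suppose that the model is not a ladder and satisfies Assumption~\ref{a:full}. If patients switch at a sufficiently large constant rate, then at least one of $S_0$ and $S_1$ is not identified on $[0,\tau]$.
\end{enumerate}
Hence, under Assumptions~\ref{a:main} and~\ref{a:full}, the pair $(S_0,S_1)$ is identified under every switching rule if and only if the model is a ladder.
\end{theorem}

The proof of (a) proceeds one derivative at a time (Section~\ref{x:suff}). Suppose that the mean of $v\{U(t)\}$ is known within every observed history. Its drift reveals the mean of $Q_0v$ among the currently untreated and that of $Q_1v$ among the currently treated. In a ladder these two functions are linearly related, and the initial treatment identifies the coefficients. Both means thus become known in all histories. For (b), we construct an informed switching rule that hides a change in the disease rates by changing which patients switch (Section~\ref{x:nec}).

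\begin{remark}
On a grid of visits $t_m=m\Delta$, $0\le m\le M$, a triangular effect model needs no Markov assumption. Let $\mathcal H_m$ be the uncensored history including treatment $A_m$. Let $T(\bar A_m,0)$ be the event time if treatment is stopped at $t_{m+1}$, which agrees with $T$ up to that time. Let $V_m$ and $V_m^+$ be the survival probabilities of $T(\bar A_{m-1},0)$ and $T(\bar A_m,0)$ at $t_m,\dots,t_M$ given $\mathcal H_m$. Suppose $V_m^+=\Lambda^{A_m}V_m$, using leading blocks of an unknown invertible lower triangular matrix with $\Lambda_{00}=1$. The constant-effect SCSM is the case $\Lambda=\mathrm{diag}(1,e^{-\gamma\Delta},\dots,e^{-\gamma\Delta})$.

Set $\Gamma_M=Y(t_M)$ and $\Gamma_m=\Lambda^{-A_m}(Y(t_m),\Gamma_{m+1})$. Backward induction gives $\E(\Gamma_m\mid\mathcal H_m)=V_m$. Assume overlap and that $Z$ is independent of the never-treated event time given $X$. Entry $j$ of $(1,\Gamma_1)$ involves only the rows of $\Lambda$ before row $j$. Its mean given $X$ is $S_0(t_j\mid X)$ in arm $0$ and $\sum_{i\le j}\Lambda_{ji}S_0(t_i\mid X)$ in arm $1$. If the functions $S_0(t_j\mid\cdot)$ are linearly independent, induction on $j$ recovers them and $\Lambda$ from the uncensored law.
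\end{remark}

\section{Estimation and inference methods}\label{s:est}

Consider a ladder with known dimension $d=\dim\V<\infty$. The functions $v_j=Q_0^j\one$, $0\le j<d$, form a basis of $\V$. Define matrices $B_0,B_1$ by
\[
Q_av_j=\sum_{i=0}^{d-1}B_a(i,j)v_i .
\]
Then $B_a(i,j)=0$ for $i>j+1$, and only the last column of $B_0$ is unknown. Let $\theta$ collect the unknown entries, with true value $\theta^*$ and true matrices $B_a^*$. Put $\beta_j(a)=B_a(j+1,j)$ for $j\le d-2$, and $\beta_{d-1}(a)=1$.

\begin{assumption}[Finite oriented ladder]\label{a:fin}
The model is a ladder of dimension $d<\infty$. The value $\theta^*$ is interior to a compact set $\Theta$ on which $\beta_0(1)\ne0$ and $\beta_j(1)>0$ for $j\ge1$.
\end{assumption}

The sign condition holds in the finite versions of examples (a)--(d). In (b), $\beta_j(1)$ is the ratio of the two progression rates out of stage $j$, for $1\le j\le d-2$.

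\subsection{Weights that remove switching}

Fix a horizon $\rho\le\tau$ and $m\in\{1,\dots,d\}$. Along a patient's treatment path, with $a=A(t-)$, solve on $[0,\rho)$
\begin{equation}\label{e:ode}
\begin{aligned}
\dot\zeta_i&=-\beta_{i-1}(a)\zeta_{i-1}-\sum_{l=i}^{d-1}B_a(i,l)\zeta_l,\qquad \zeta_i(0)=\I(i=m),\quad 1\le i\le d,\\
\zeta_0&=-\frac1{\beta_0(a)}\sum_{i=1}^d\kappa_i\Big(\frac{-L}{\rho-t}\Big)^i\zeta_i .
\end{aligned}
\end{equation}
The feedback $\zeta_0$ drives $\zeta_1,\dots,\zeta_d$ to zero by time $\rho$ without knowledge of future switches. Define
\begin{equation}\label{e:Gamma}
\Gamma_m^\rho(\theta)=-\zeta_0(T)\I(T<\rho)-\int_0^{T\wedge\rho}\sum_{l=0}^{d-1}B_{A(t)}(0,l)\zeta_l(t)\,dt .
\end{equation}

\begin{lemma}\label{l:w}
Under Assumptions~\ref{a:main}(i) and~\ref{a:fin}, there are $\kappa\in\R^d$, $L\ge1$ and $C_0$, depending only on $\Theta$ and $\tau$, such that
\[
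|\zeta_i(t)|\le C_0(\rho-t)^i\rho^{-m},\qquad 0\le i\le d,
\]
for every treatment path and every $\theta\in\Theta$. For fixed $\rho$, $\Gamma_m^\rho$ and its first two derivatives in $\theta$ are uniformly bounded. Under every switching rule,
\[
\E\{\Gamma_m^\rho(\theta^*)\mid\mathcal F_0\}=v_m\{U(0)\}\quad(m<d),\qquad \E\{\Gamma_d^\rho(\theta^*)\mid\mathcal F_0\}=0 .
\]
\end{lemma}

Thus one event time and the treatment path give an unbiased measurement of the patient's hidden baseline prognosis. The bound does not involve the number or spacing of the switches. Section~\ref{x:w} constructs $\kappa$ and $L$.

\subsection{Doubly robust score and cross-fitting}

Let $\mu_m(X)=\pi_X(v_m)$ and $\mu=(\mu_0,\dots,\mu_{d-1})^\top$. Choose a bounded vector $b(X)$ such that $\Sigma=\E\{b(X)\mu(X)^\top\}$ has rank $d$. Assumption~\ref{a:main}(iv) guarantees that one exists. Set
\[
I_1=\frac Z{e(X)},\qquad I_0=\frac{1-Z}{1-e(X)},\qquad W_\rho=\frac{\I(C\ge T\wedge\rho)}{G(T\wedge\rho\mid X)} .
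\]
Take a finite set of horizons in $(0,\tau]$, with smallest element $\rho_1$. The score $\Psi(\theta;e,\mu,G)$ stacks, over these horizons,
\begin{equation}\label{e:score}
b(X)(I_1-I_0)\{W_\rho\Gamma_m^\rho(\theta)-\mu_m(X)\}\quad(1\le m<d),\qquad b(X)I_zW_\rho\Gamma_d^\rho(\theta)\quad(z=0,1).
\end{equation}
Let $\sigma$ be the time of the first switch.

\begin{lemma}\label{l:score}
Let Assumptions~\ref{a:main} and~\ref{a:fin} hold, let $\Sigma$ have rank $d$, and use the true $G$.
\begin{enumerate}[label=(\alph*)]
\item The score has mean zero at $\theta^*$ if either $e$ or $\mu$ is correct.
\item There is $c_0>0$ such that, if $\rho_1+\Pp(\sigma\le\rho_1)\le c_0$, then at the true nuisance functions
\[
|\E\Psi(\theta)|\ge c_1|\theta-\theta^*|\qquad\text{for all }\theta\in\Theta .
\]
The constant $c_0$ does not depend on the switching rule, and $c_1>0$ depends on it only through $\rho_1$.
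\end{enumerate}
\end{lemma}

Since $\sigma>0$, every rule meets the condition in (b) for a small enough fixed $\rho_1$. This is the only relevance required of the initial treatment.

We split the sample into a fixed number of equal folds and estimate $(e,\mu,G)$ out of fold \citep{chern}. Let $\Psi_n(\theta)$ be the resulting average score and let $\hat\theta$ minimize $|\Psi_n(\theta)|$ over $\Theta$. Let $\bar\Gamma_m$ be the sample mean of $\hat W_\tau\Gamma_m^\tau(\hat\theta)$. We estimate \eqref{e:S} by
\begin{equation}\label{e:Shat}
\hat S_{\bar a}(t)=(1,\bar\Gamma_1,\dots,\bar\Gamma_{d-1})\,e^{t_1\hat B_{a_1}}\cdots e^{t_k\hat B_{a_k}}\,(1,0,\dots,0)^\top .
\end{equation}
No model for switching is fitted, and no group of patients needs to remain on one treatment throughout follow-up.

\section{Theoretical Results}\label{s:th}

\subsection{The ladder estimator}

\begin{assumption}[Nuisance estimation]\label{a:nuis}
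The following hold for each training sample, of size $n'$.
\begin{enumerate}[label=(\roman*)]
\item The functions $\hat\mu$, $1/\hat e$, $1/(1-\hat e)$ and $1/\hat G$ are uniformly bounded. In the $L_2$ norm,
\[
\|\hat e-e\|+\|\hat\mu-\mu\|+\sqrt n\,\|\hat e-e\|\,\|\hat\mu-\mu\|=o_p(1).
\]
\item Uniformly in $t\le\tau$ and $x$, $\hat G(t\mid x)-G(t\mid x)=\frac1{n'}\sum_i\iota(t,x;O_i)+o_p(n^{-1/2})$. Here $O_i$ are the training observations, and $\iota$ is bounded with mean zero.
\end{enumerate}
\end{assumption}

Part (i) is the usual product-rate condition. Part (ii) covers a known censoring law, and the Kaplan--Meier estimator when censoring does not depend on $X$.

\begin{theorem}\label{t:clt}
Under the conditions of Lemma~\ref{l:score}(b) and Assumption~\ref{a:nuis},
\[
\sqrt n\{\hat S_{\bar a}(t)-S_{\bar a}(t)\}=\frac1{\sqrt n}\sum_{i=1}^n\psi_{\bar a,t}(O_i)+o_p(1)
\]
uniformly over regimens and $t\le\tau$, where $\psi_{\bar a,t}$ has mean zero and is uniformly bounded. In particular, each $\hat S_{\bar a}(t)$ is asymptotically normal. The bound on $\psi_{\bar a,t}$ involves the switching rule only through $\rho_1$ and the bound on $\iota$.
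\end{theorem}

Although the proof of Theorem~\ref{t:main} uses derivatives at time zero, the estimator uses fixed horizons and no smoothing. The proof is in Section~\ref{x:clt}.

\subsection{Models that are not ladders}

Theorem~\ref{t:main}(b) uses frequent switching. For most models any positive rate is enough. We say that a rule has \emph{intensity in $[r_0,r_1]$} if event-free patients switch at a rate $r\{t,h,U(t)\}\in[r_0,r_1]$, where $h$ consists of $X$, $Z$ and the previous switching times.

\begin{theorem}\label{t:generic}
Let Assumptions~\ref{a:main} and~\ref{a:full}(i) hold, and let $\one,\lambda_0,\lambda_1,Q_1\lambda_1$ be linearly independent. Take any rule with intensity in $[r_0,r_1]$, where $0<r_0\le r_1<\infty$.
\begin{enumerate}[label=(\alph*)]
\item Another baseline law and switching rule, with the same $Q_0$ and $Q_1$, satisfy Assumption~\ref{a:main} and give the same observed law, but have $|\tilde S_1(t_0)-S_1(t_0)|=2\gamma$ for some $t_0\le\tau$ and $\gamma>0$.
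\item Stop both rules after $K$ switches. If $2n(r_1\tau)^K\le K!$, then every estimator of $S_1(t_0)$ errs by at least $\gamma$ with probability at least $1/4$ under one of the two resulting laws.
\end{enumerate}
\end{theorem}

For chains with at least four states, the independence condition holds for Lebesgue-almost all rates. Indeed, it requires a polynomial in the rates to be nonzero, and it holds when $J_a=0$, $\lambda_1$ has distinct values and $\lambda_0=\lambda_1^3$. By (b), a cap on the number of switches of order $\log n/\log\log n$ already rules out uniform consistency.

The last result separates crossover in one direction, as in many trials, from switching in both directions, as in routine care.

\begin{proposition}\label{p:one}
(a) Let Assumption~\ref{a:main} hold. Suppose that nobody switches from $1$ to $0$, and that every $Q_0^j\one$ lies in $\spn\{Q_1^i\one:i\ge0\}$. Then $S_0$ and $S_1$ are identified.

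(b) Consider a finite chain with positive transition rates and hazards. Suppose that $\one,\lambda_0,\lambda_1$ are linearly independent and that the $Q_0^j\one$ span all functions of the state. Then there are a baseline law and a rule with at most one switch per patient, satisfying Assumption~\ref{a:main}, under which $S_0$ is not identified.
\end{proposition}

The conditions on the rates hold for almost every finite chain in (a), and for almost every chain with at least three states in (b), by the same polynomial argument.

\section{Discussion}

Within the class studied here, the property of additive hazards that makes the initial treatment a sufficient instrument is its triangular structure. A common effect across hidden states is not needed. Treatment may act differently at each stage of a disease, provided progression does not skip stages. Under full support, no weaker condition gives identification under every rule. Outside the ladder class, an analysis must restrict switching, as in Proposition~\ref{p:one}(a), or bring in further information.

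The results have limits. Time homogeneity with bounded rates makes survival curves analytic, so Assumption~\ref{a:main} does not cover the arbitrary baseline hazards allowed by \citet{liu}. Remark~1 covers them only on a visit grid. Analyticity also means that an initial period without switching identifies $S_0$ and $S_1$ by extrapolation in any model; our negative results concern rules that can act from the start. Covariate relevance is an additional requirement, and weakly prognostic covariates will give large variances. Estimation is established only for known finite $d$. We have not studied efficiency or finite-sample performance.

\bigskip
\begin{center}{\Large\bf Supplementary Materials}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

In the proofs, $C$ denotes a finite constant that may change between lines.

\section{Proof of Theorem~\ref{t:main}(a)}\label{x:suff}

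Primes denote a competing model and rule with the same observed law. Hazards are bounded, so $\Pp(T>\tau\mid X)>0$, and the product-limit formula identifies $G$ on $[0,\tau]$. Weighting by $W_\tau$ then shows that $(X,A,Y)$ has the same law on $[0,\tau]$ in both models. Let $\mathcal H_t$ be its natural filtration.

\emph{Step 1: triangular form.} Put $v_j=Q_0^j\one$ for all $j\ge0$. We claim that a model is a ladder if and only if there are constants with
\begin{equation}\label{e:tri}
Q_1v_j=\sum_{i=0}^{j+1}c_{ij}v_i,\qquad c_{j+1,j}\neq0,\qquad j\ge0 .
\end{equation}
Under \eqref{e:tri}, $Q_1^j\one$ is a nonzero multiple of $v_j$ plus a combination of $v_0,\dots,v_{j-1}$, so the model is a ladder. Conversely, in a ladder write $\V_j$ for the common space. Then $Q_1v_j\in\V_{j+1}$. If $v_{j+1}\in\V_j$, we may choose a representation with $c_{j+1,j}=1$. If $v_{j+1}\notin\V_j$, then $c_{j+1,j}=0$ would give $Q_1\V_j\subset\V_j$ and hence $\V_{j+1}^1=\V_j\ne\V_{j+1}^0$, a contradiction.

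\emph{Step 2: matching.} A \emph{test process} is a bounded $\mathcal H$-predictable functional $g$ of the path of $(X,A,Y)$. Write $v\sim v'$ if, for all test processes,
\[
\E\int_0^\tau gY\,v(U)\,dt=\E'\int_0^\tau gY\,v'(U')\,dt .
\]
We show that $v\sim v'$ implies, for $a=0,1$ and all test processes,
\begin{gather}
\E\int_0^\tau g\,\I(A=a)Y\,Q_av(U)\,dt=\E'\int_0^\tau g\,\I(A=a)Y\,Q_a'v'(U')\,dt,\label{e:m1}\\
\pi_X(v)=\pi_X'(v'),\qquad \pi_X(Q_av)=\pi_X'(Q_a'v')\qquad\text{almost surely}.\label{e:m2}
\end{gather}
Let $s<\tau$, and let $f$ be bounded and $\mathcal H_s$-measurable. By Assumption~\ref{a:main}(i), $t\mapsto\E[fY(t)v\{U(t)\}]$ is Lipschitz on $[s,\tau]$. Testing with $f\,\I_{(t,t+h]}$ shows that it equals its primed version. The case $s=t=0$ gives the first part of \eqref{e:m2}.

Subtract the values at $t$ and $s$ and use the martingale property. This gives
\[
\E\int gY\,Q_Av(U)\,dt=\E'\int gY\,Q'_Av'(U')\,dt
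\]
for $g=f\,\I_{(s,t]}$. The monotone class theorem extends the equality to all test processes. Replacing $g(t)$ by $g(t)\I\{A(t-)=a\}$ proves \eqref{e:m1}.

In \eqref{e:m1}, take $g=h^{-1}f(X)\I(Z=a)\I_{(0,h]}$ and let $h\downarrow0$. The probability of a switch by time $h$ tends to zero. By the Lipschitz property applied to $Q_av$, the left side tends to
\[
\E[f(X)\I(Z=a)Q_av\{U(0)\}]=\E\{f(X)\Pp(Z=a\mid X)\pi_X(Q_av)\},
\]
where the equality uses Assumption~\ref{a:main}(ii). The right side has the analogous limit. Overlap gives the second part of \eqref{e:m2}.

\emph{Step 3: induction.} Put $v_j'=(Q_0')^j\one$. Clearly $v_0\sim v_0'$. Suppose that $v_i\sim v_i'$ for $i\le j$. By \eqref{e:m2} and \eqref{e:tri},
\[
\pi_X'\Big(Q_1'v_j'-\sum_{i\le j+1}c_{ij}v_i'\Big)=\pi_X\Big(Q_1v_j-\sum_{i\le j+1}c_{ij}v_i\Big)=0 .
\]
Covariate relevance in the competing model gives $Q_1'v_j'=\sum_ic_{ij}v_i'$. Equation \eqref{e:m1} with $a=0$ matches $v_{j+1}$ and $v'_{j+1}$ over the times when $A=0$. With $a=1$, it matches $\sum_ic_{ij}v_i$ and $\sum_ic_{ij}v_i'$ over the times when $A=1$. Subtract the terms with $i\le j$ and divide by $c_{j+1,j}$. Adding the two cases gives $v_{j+1}\sim v_{j+1}'$.

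The competing model therefore satisfies \eqref{e:tri} with the same constants, and is a ladder. Each $Q_{a_1}\cdots Q_{a_k}\one$ is the same combination of the $v_j$ as its primed version is of the $v_j'$. By \eqref{e:m2}, the two have the same mean given $X$. The exponential series in \eqref{e:S} converge in operator norm, so $S_{\bar a}(t\mid X)=S'_{\bar a}(t\mid X)$. \qed

\section{Proofs of Theorems~\ref{t:main}(b) and~\ref{t:generic}}\label{x:nec}

\emph{Step 1: two perturbations.} In both theorems the model is not a ladder. Let $\ell+1$ be the first index at which the spaces differ, and put
\[
F=\V_\ell^0=\V_\ell^1,\qquad w_a=Q_a^{\ell+1}\one,\qquad F_a=F+\spn\{w_a\}.
\]
Then $F_0\ne F_1$, $Q_aF\subset F_a$, and $\one,\lambda_a\in F_a$. If $w_a\notin F$, comparing dimensions shows that $w_a\notin F_{1-a}$.

By covariate relevance, the $L_2(\nu)$ inner product is positive definite on $\V$. Every linear functional on a finite-dimensional subspace of $\V$ is therefore represented by a signed measure with bounded $\nu$-density. If $w_a\notin F$, choose such a measure $\xi_a$ that annihilates $F_{1-a}$ and has $\xi_a(w_a)=1$. Otherwise set $\xi_a=0$. Let $0<\epsilon\le1$ be small.

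\emph{Case I, for Theorem~\ref{t:main}(b).} Choose $a_*$ with $w_{a_*}\notin F$. Replace $J_{a_*}(u,\cdot)$ by $J_{a_*}(u,\cdot)+\epsilon\xi_{a_*}$, which is nonnegative by Assumption~\ref{a:full}(ii), and change nothing else. Then $\tilde Q_{a_*}v=Q_{a_*}v+\epsilon\xi_{a_*}(v)\one$. Hence $\tilde\V\subset\V$, and relevance is preserved. Also $\tilde Q_{a_*}^{\ell+2}\one=Q_{a_*}^{\ell+2}\one+\epsilon\one$, so the derivative of $S_{a_*}$ of order $\ell+2$ at zero changes by $\epsilon$.

\emph{Case II, for Theorem~\ref{t:generic}.} Here $\ell=0$ and $w_a=-\lambda_a$. Choose $\xi_0$ to annihilate $Q_1w_1$ as well. Choose $\xi$ with bounded $\nu$-density that annihilates $F_0+F_1$ and has $\xi(Q_1w_1)=1$. Keep $\tilde Q_a=Q_a$ and set $\tilde\pi_x=\pi_x+\epsilon\xi$, a probability measure by Assumption~\ref{a:full}(i). Then $S_1''(0)$ changes by $\epsilon$. If $v\in\V$ and $\tilde\pi_X(v)=0$, relevance gives $v=-\epsilon\xi(v)\one$. So $v$ is constant, $\xi(v)=0$, and $v=0$. Relevance is again preserved.

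In both cases $\tilde Q_a=Q_a$ on $F$. We keep the law of $(X,Z,C)$ and parts (ii) and (iii) of Assumption~\ref{a:main}. It remains to find a rule that hides the perturbation.

\emph{Step 2: forward equations.} Let the true rule have intensity in $[r_0,r_1]$. Fix a history $h=(x,z,s_1,\dots,s_k)$ with $s_0=0$ and current treatment $a$. For $t\ge s_k$, let $p_t^h(du)\,ds_1\cdots ds_k$ be the probability, given $(x,z)$, of exactly these switches by time $t$ together with $T>t$ and $U(t)\in du$. These measures form the unique solution of
\begin{equation}\label{e:fw}
\dot p_t^h=p_t^hQ_a-\varphi_t^h,\qquad \varphi_t^h=r(t,h,\cdot)\,p_t^h,\qquad p_0^{(x,z)}=\pi_x,\qquad p_t^{(h,t)}=\varphi_t^h,
\end{equation}
where the differential equation is understood in integrated form. The observed law depends on them only through the event densities $p_t^h(\lambda_a)$ and the masses $p_\tau^h(\one)$.

Define signed measures recursively in $k$ by the bounded linear equations
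\begin{equation}\label{e:delta}
\begin{gathered}
\dot\delta_t^h=\delta_t^h\tilde Q_a+p_t^h(\tilde Q_a-Q_a)-\eta_t^h,\qquad \delta_0^{(x,z)}=\tilde\pi_x-\pi_x,\qquad\delta_t^{(h,t)}=\eta_t^h,\\
\eta_t^h=\big[\delta_t^h(\tilde Q_aw_a)+p_t^h\{(\tilde Q_a-Q_a)w_a\}\big]\,\xi_a .
\end{gathered}
\end{equation}
We claim that $\delta_t^h$ annihilates $F_a$. Its initial value does, being $0$, $\epsilon\xi$ or a multiple of $\xi_{1-a}$. If $w_a\notin F$, the choice of $\eta$ gives $\dot\delta_t^h(w_a)=0$. For $f\in F$ we have $\dot\delta_t^h(f)=\delta_t^h(Q_af)$, with $Q_af\in F_a$. The restriction of $\delta_t^h$ to $F_a$ thus solves a homogeneous linear system with zero initial value, which proves the claim.

Suppose we can show that, for all $h$ and $t$,
\begin{equation}\label{e:dom}
|\delta_t^h|\le p_t^h/2,\qquad |\eta_t^h|\le\varphi_t^h/2 .
\end{equation}
Then $\tilde r=d(\varphi+\eta)/d(p+\delta)$ has a jointly measurable version with values in $[r_0/3,3r_1]$. Adding \eqref{e:fw} and \eqref{e:delta} shows that $p+\delta$ solves the forward equations of the perturbed model with rule $\tilde r$. Since $\delta_t^h(\one)=\delta_t^h(\lambda_a)=0$, the two observed laws coincide.

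\emph{Step 3: a bound within one treatment spell.} Let $q_t^h$ be $\pi_x$ propagated along the treatment path $h$ by the positive operators $e^{sQ_a}$, with no switching factors. It has mass at most one. Retaining only the paths with no jump and no event gives $q_t^h\ge\pi_x/C\ge\nu/C$. The bounds on the intensity give
\begin{equation}\label{e:pq}
e^{-r_1\tau}r_0^k\,q_t^h\le p_t^h\le r_1^k\,q_t^h .
\end{equation}
Let $D_k$ be the least constant with $|\delta_{s_k}^h|\le D_kq_{s_k}^h$. Put $\epsilon'=\epsilon$ in Case I and $\epsilon'=0$ in Case II.

Because $\delta(\one)=0$, we have $\delta\tilde Q_a=\delta Q_a$. The remaining terms in the equation for $\dot\delta$ are multiples of $\xi_a$, with coefficients at most $C(\|\delta_t^h\|_{\rm TV}+\epsilon'r_1^k)$. Gronwall's inequality gives $\|\delta_t^h\|_{\rm TV}\le C(D_k+\epsilon'r_1^k)$. Next, $|\xi_a|\le Cq_s^h$ and $q_s^he^{(t-s)Q_a}=q_t^h$. Variation of constants therefore gives
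\begin{equation}\label{e:spell}
|\delta_t^h|+|\eta_t^h|\le C_1(D_k+\epsilon'r_1^k)\,q_t^h,\qquad D_{k+1}\le C_1(D_k+\epsilon'r_1^k).
\end{equation}
The constant $C_1$ depends on the disease model and $\tau$, but not on the rule, $h$ or $\epsilon$.

\emph{Step 4: Case I.} Take $r_0=r_1=r\ge2C_1$. Since $D_0=0$, induction gives $D_k\le\epsilon r^k$. By \eqref{e:pq} and \eqref{e:spell}, $|\delta|+|\eta|\le2C_1\epsilon e^{r\tau}p$. So \eqref{e:dom} holds for small $\epsilon$, proving Theorem~\ref{t:main}(b).

\emph{Step 5: Case II.} Now $D_0\le C\epsilon$ and $D_{k+1}\le C_1D_k$. Consider a spell on treatment $1$ that starts with a switch at $s_k$. Then $\delta_{s_k}^h$ is a multiple of $\xi_0$, so $\delta_{s_k}^h(Q_1w_1)=0$. The derivative of $\delta_t^h(Q_1w_1)$ is at most $CD_k$ in absolute value. For such a spell, the formula for $\eta$ gives
\[
D_{k+1}\le C(s_{k+1}-s_k)D_k .
\]
A history with $k\ge3$ switches contains $l=\lfloor(k-1)/2\rfloor$ completed spells of this kind, and their lengths sum to at most $\tau$. By the arithmetic--geometric mean inequality,
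\[
D_k\le\epsilon\,C^{k+1}(\tau/l)^l .
\]
This decays faster than any geometric sequence. Hence $D_k\le C_2\epsilon r_0^k$ for all $k$ and $h$, with $C_2$ depending on $r_0$. By \eqref{e:pq} and \eqref{e:spell}, $|\delta|+|\eta|\le C_1C_2\epsilon e^{r_1\tau}p$. So \eqref{e:dom} holds for small $\epsilon$, proving Theorem~\ref{t:generic}(a).

For (b), the two stopped laws of $(X,A,Y)$ agree on the event of fewer than $K$ switches. The complement has probability at most $(r_1\tau)^K/K!$. The total variation distance between the laws of the two samples is thus at most $1/2$. An estimator with error below $\gamma$ selects the correct law, so its two error probabilities sum to at least $1/2$. \qed

\section{Proof of Proposition~\ref{p:one}}

(a) We use the notation of Section~\ref{x:suff}. The competing rule also has no switch from $1$ to $0$. Put $u_i=Q_1^i\one$. For bounded $\mathcal H_s$-measurable $f$ and $s<\tau$, consider
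\[
t\mapsto\E[fA(s)Y(t)u_i\{U(t)\}],\qquad t\in[s,\tau].
\]
For $i=0$ it is the same in both models. Its derivative is the corresponding function for $i+1$, so it is the same for all $i$. Taking $t=s$ matches $u_i$ and $u_i'$ over the times when $A=1$. Taking $t=s=0$ gives $\pi_X(u_i)=\pi_X'(u_i')$, which identifies $S_1$.

Suppose $v_j\sim v_j'$ and write $v_{j+1}=\sum_ic_iu_i$. By \eqref{e:m2} and relevance, $v_{j+1}'=\sum_ic_iu_i'$. So $v_{j+1}$ and $v'_{j+1}$ match when $A=1$. They match when $A=0$ by \eqref{e:m1}. Induction and \eqref{e:m2} identify $S_0$.

(b) We write measures as row vectors. Let $w_a=-\lambda_a$. Choose $\xi_a$ with $\xi_a\one=\xi_aw_{1-a}=0$ and $\xi_aw_a=1$, and put $\xi=\xi_0+\xi_1$. Let $\bar\pi$ be the uniform law, and let $f$ be $w_0-w_1$ centered so that $\bar\pi f=0$. Then $\xi f=0$ and $\xi_1f=-1$. The matrix $H=I+\epsilon f\xi$ has inverse $I-\epsilon f\xi$ and satisfies $H\one=\one$. Fix $\epsilon>0$ so small that $\tilde Q_1=H^{-1}Q_1H$ has positive rates and hazards, and $\bar\pi e^{tQ_1}H>0$ on $[0,\tau]$. Put $\tilde Q_0=Q_0$ and $\bar\epsilon=\epsilon/(1+\epsilon)$.

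Let $X$ take as many values as there are states, and let $Z$ be an independent fair coin. Choose linearly independent laws $\pi_x$ within distance $\gamma$ of $\bar\pi$, with $\pi_xf>0$. Set $\tilde\pi_x=\pi_x(I+\bar\epsilon f\xi_1)$. These are linearly independent because $1+\bar\epsilon\xi_1f\ne0$, and
\[
\tilde\pi_xH^{-1}=\pi_x-\bar\epsilon(\pi_xf)\xi_0 .
\]
In stratum $x$ and arm $a$, solve
\[
\dot\delta=\delta Q_a-(\delta Q_aw_a)\xi,\qquad\delta_0=(-1)^a\bar\epsilon(\pi_xf)\xi_{1-a}.
\]
Then $\delta_tw_a=\delta_t\one=0$ and $\delta_t=O(\gamma)$. Define the flow of switchers and the law of those who have not switched by
\[
\varphi_t=\alpha\bar\pi+(-1)^a\frac{\delta_tQ_aw_a}{\epsilon|f|^2}f^\top,\qquad\dot p=pQ_a-\varphi,\qquad p_0=\pi_x .
\]
In arm $0$ set $(\tilde p,\tilde\varphi)=(p+\delta,\varphi H)$. In arm $1$ set $(\tilde p,\tilde\varphi)=((p+\delta)H,\varphi)$. Since $\epsilon\varphi_tf=(-1)^a\delta_tQ_aw_a$, both arms satisfy $\dot{\tilde p}=\tilde p\tilde Q_a-\tilde\varphi$ and $\tilde p_0=\tilde\pi_x$.

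Take $\alpha>0$ small, and then $\gamma$ small. All entries of $p,\tilde p,\varphi,\tilde\varphi$ are then positive on $[0,\tau]$. The entrywise ratios $\varphi/p$ and $\tilde\varphi/\tilde p$ define the intensities of a first switch, and we allow no second one. We have $\tilde p_t\one=p_t\one$ and
\[
\tilde\varphi_te^{s\tilde Q_{1-a}}\one=\varphi_te^{sQ_{1-a}}\one\qquad\text{for all }s\ge0 .
\]
These quantities determine the observed law. However, $\tilde S_0(t)-S_0(t)=\bar\epsilon\,\E(\pi_Xf)\,\xi_1e^{tQ_0}\one$. This is not identically zero, because the $Q_0^j\one$ span all functions. \qed

\section{Proof of Lemma~\ref{l:w}}\label{x:w}

\emph{Step 1: a common Lyapunov function.} Let $0<\beta_-\le\beta_+$, and let $\mathbf e$ be the first unit vector. We show that there are a positive definite $P$ and $\gamma>0$ such that
\begin{equation}\label{e:lyap}
2z^\top PNz-\gamma(\mathbf e^\top Pz)^2\le-|z|^2
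\end{equation}
for every $d\times d$ matrix $N$ with subdiagonal entries in $[\beta_-,\beta_+]$ and zeros elsewhere. This is the standard backstepping argument, which we include for completeness.

For $d=1$ take $P=\gamma=1$. For the induction step write $z=(z_1,y)$, so that $Nz=(0,\beta z_1\mathbf e+N'y)$. Let $P',\gamma'$ work in dimension $d-1$. Define
\[
w=z_1+\frac{\gamma'}{2\beta_-}\mathbf e^\top P'y,\qquad z^\top Pz=y^\top P'y+w^2 .
\]
Then $\mathbf e^\top Pz=w$. Substituting for $z_1$ and using $\beta\ge\beta_-$ gives
\[
2z^\top PNz\le-|y|^2+C|w|(|y|+|w|)\le-|y|^2/2+C'w^2 .
\]
Taking $\gamma=C'+1$ and then rescaling $P$ and $\gamma$ proves \eqref{e:lyap}. Choose $\beta_\pm$ to bound all $\beta_j(a)$, $j\ge1$, on a neighborhood of $\Theta$, and put $\kappa=\gamma P\mathbf e/2$.

\emph{Step 2: boundedness.} Let $z_i=\{-L/(\rho-t)\}^i\zeta_i$ for $1\le i\le d$, and change time to $s=\log\{\rho/(\rho-t)\}$. Then \eqref{e:ode} becomes
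\[
\frac{dz}{ds}=L(N_a-\mathbf e\kappa^\top)z+Mz,
\]
where $N_a$ has subdiagonal $\beta_1(a),\dots,\beta_{d-1}(a)$, and
\[
M_{il}=i\,\I(i=l)-\I(i\le l<d)(\rho-t)B_a(i,l)\{-(\rho-t)/L\}^{l-i}.
\]
The matrix $M$ is bounded uniformly in $L\ge1$, $\rho\le\tau$, $\theta$ and the path. By \eqref{e:lyap}, $d(z^\top Pz)/ds\le(C-L)|z|^2$. With $L=C+1$ the system is exponentially stable, uniformly over paths. Since $|z(0)|=(L/\rho)^m$, the bounds on $\zeta_0,\dots,\zeta_d$ follow.

The system matrix is affine in $\theta$ with bounded coefficients. Variation of constants and exponential stability therefore bound the first two $\theta$-derivatives of $z$. As $\beta_0$ is bounded away from zero, the same holds for $\zeta$ and $\Gamma_m^\rho$.

\emph{Step 3: the mean.} Let $R(t)$ be the row vector with entries $R_j=Y(t)v_j\{U(t)\}$, so that $R_0=Y$. By Assumption~\ref{a:main}(i), $dR=RB_A^*\,dt+d\mathcal M$ for a bounded martingale $\mathcal M$. Put $\zeta=(\zeta_0,\dots,\zeta_{d-1})^\top$. For $1\le i<d$, \eqref{e:ode} reads $\dot\zeta_i=-(B_A\zeta)_i$. Integration by parts gives
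\[
d\Big(\sum_{i=1}^{d-1}R_i\zeta_i\Big)+\zeta_0\,dY-Y(B_A\zeta)_0\,dt=R(B_A^*-B_A)\zeta\,dt+(d\mathcal M)\zeta .
\]
Integrate over $(0,\rho)$. The first term contributes $-v_m\{U(0)\}\I(m<d)$, because $\zeta_i(\rho-)=0$ for $i\ge1$. The next two terms contribute $\Gamma_m^\rho(\theta)$. Since $\zeta$ is bounded and predictable,
\begin{equation}\label{e:bias}
\E\{\Gamma_m^\rho(\theta)\mid\mathcal F_0\}=v_m\{U(0)\}\I(m<d)+\E\Big\{\int_0^\rho R(B_A^*-B_A)\zeta\,dt\ \Big|\ \mathcal F_0\Big\}.
\end{equation}
The last term vanishes at $\theta^*$. \qed

\section{Proof of Lemma~\ref{l:score}}

The weight $W_\rho$ has mean one given $(X,A,U,T)$, so we may drop it from expectations.

(a) By Lemma~\ref{l:w} and Assumption~\ref{a:main}(ii), the components of \eqref{e:score} involving $\Gamma_d^\rho$ have mean zero for any working propensity score $\bar e$. At $(\bar e,\bar\mu)$ the other components have mean
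\begin{equation}\label{e:dr}
\E\Big[b(X)\Big(\frac e{\bar e}-\frac{1-e}{1-\bar e}\Big)(\mu_m-\bar\mu_m)\Big],
\end{equation}
which vanishes if $\bar e=e$ or $\bar\mu=\mu$.

(b) Take $\rho=\rho_1\le1$, and put $\omega=\rho+\Pp(\sigma\le\rho)$ and $\mu_d=0$. Let $\Delta_{a,l}$ be column $l$ of $B_a^*-B_a$, and $\|\Delta\|_\rho=\sum_{a,l}\rho^{l+1}|\Delta_{a,l}|$. By \eqref{e:bias},
\[
\E\{bI_z(\Gamma_m^\rho-\mu_m)\}=\sum_{l=0}^{d-1}\E\Big\{bI_z\int_0^\rho R\,\Delta_{A,l}\,\zeta_l\,dt\Big\}.
\]
We make three approximations, each using $|\zeta_l|\le C_0\rho^{l-m}$.

First, replace the treatment path by the constant $z$, so that $\zeta$ becomes a deterministic function $\zeta^z$. This changes the integrand only when $\sigma\le\rho$. Second, $\E\{bI_zR(t)\}=\Sigma+O(\rho)$ by Assumption~\ref{a:main}(i) and (ii). Third, integrating the equation for $\zeta_{l+1}^z$ gives
\[
\beta_l(z)\int_0^\rho\zeta_l^z\,dt=\I(l+1=m)+O(\rho^{l+2-m}).
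\]
Together these yield
\[
\rho^m\,\E\{bI_z(\Gamma_m^\rho-\mu_m)\}=\rho^m\,\Sigma\Delta_{z,m-1}/\beta_{m-1}(z)+O(\omega\|\Delta\|_\rho),
\]
uniformly over $\theta\in\Theta$ and all switching rules.

For $m<d$ we have $\Delta_{0,m-1}=0$, so the contrast between arms isolates $\Delta_{1,m-1}$. For $m=d$ the score contains each arm separately. Since $\Sigma$ has full column rank, summing over the components gives
\[
|\E\Psi(\theta)|\ge(c-C\omega)\|\Delta\|_\rho
\]
for some $c>0$. Take $c_0=\min\{1,c/(2C)\}$ and use $\|\Delta\|_\rho\ge\rho^d|\theta-\theta^*|$. \qed

\section{Proof of Theorem~\ref{t:clt}}\label{x:clt}

By Lemma~\ref{l:w}, the score and its first two $\theta$-derivatives are bounded. They are also Lipschitz in the values of the nuisance functions. Hence $\Psi_n$ and $\partial_\theta\Psi_n$ converge in probability, uniformly on $\Theta$, to their means at the true nuisance functions. Lemma~\ref{l:score}(b) gives $\hat\theta\to\theta^*$ in probability. It also shows that $D=\partial_\theta\E\Psi(\theta^*)$ has smallest singular value at least $c_1$.

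Condition on a training sample. By Chebyshev's inequality, the effect of the estimated nuisance functions on the fold average at $\theta^*$ equals its conditional mean plus $o_p(n^{-1/2})$. With the true $G$, this mean is $o_p(n^{-1/2})$ by \eqref{e:dr} and Assumption~\ref{a:nuis}(i).

By Assumption~\ref{a:nuis}(ii), $(\hat G-G)(T\wedge\rho\mid X)$ has $L_2$ norm $O_p(n^{-1/2})$. Replacing $G$ by $\hat G$ therefore adds the expectation of this difference times a fixed bounded variable. The remainder is $O(\|\hat G-G\|^2+\|\hat G-G\|\,\|\hat e-e\|)=o_p(n^{-1/2})$. Insert the expansion of $\hat G$ and average over the folds. Each observation lies in the same number of training samples, so
\[
\Psi_n(\theta^*)=\frac1n\sum_{i=1}^n\{\Psi_i(\theta^*)+\chi(O_i)\}+o_p(n^{-1/2}),
\]
where $\chi$ has mean zero and is bounded by a constant times $\sup|\iota|$.

The first-order condition for $\hat\theta$ and a Taylor expansion now give
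\[
\hat\theta-\theta^*=-(D^\top D)^{-1}D^\top\Psi_n(\theta^*)+o_p(n^{-1/2}).
\]
The same expansions in $G$ and $\theta$ show that $\bar\Gamma_m-\E\mu_m(X)$ is asymptotically linear with a bounded influence function.

At the true values, the right side of \eqref{e:Shat} equals $S_{\bar a}(t)$, since $B_a^*$ represents $Q_a$ on $\V$. Its matrix product solves a linear differential equation with bounded coefficients on $[0,\tau]$. Its first two derivatives in $(\theta,\bar\Gamma)$ are therefore bounded near the true values, uniformly over regimens and $t$. A further Taylor expansion gives the stated representation. The switching rule entered the bounds only through $\rho_1$, $c_1$ and $\sup|\iota|$. \qed

\end{document}
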